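# Local Semicircle Law and Bulk Universality for Ensembles with Almost Unpredictable Rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study real symmetric $N\times N$ random matrices with dependent entries and measure the dependence by a single number $d$. It is the mean squared distance between an unnormalized row and a vector which, given the rest of the matrix, is a martingale difference sequence with unit conditional variances and bounded eighth moments. In the bulk, we prove the local semicircle law in probability on all scales $\eta\gg(1+d)/N$. Our main result is that the eigenvalues near a uniformly chosen energy in a bulk interval $I$ converge to the $\mathrm{Sine}_1$ process whenever $d=o(1+N|I|)$. The normalized squared eigenvector entries converge to independent $\chi_1^2$ variables. This threshold is sharp for every size of $I$, from a single energy to a macroscopic interval. In particular, GOE statistics hold on average over a fixed bulk interval for $\pm1$ matrices in which the conditional bias of a spin, given all others, tends to zero in mean square at any rate. They also hold for $\pm1$ matrices whose $\ell$-point correlations are at most $N^{-\ell/2}$ for all $\ell$. The limit is identified by the loop equation characterization of Bourgade and Huang.

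## 1. Introduction

The spectrum of a Wigner matrix is understood on every scale. The semicircle law holds down to intervals only slightly longer than the eigenvalue spacing [14, 5]. On the scale of the spacing, the bulk eigenvalues have the statistics of the Gaussian ensembles [15, 23, 6], and the eigenvector entries are asymptotically Gaussian [8]. This paper asks how much dependence between the entries these results can tolerate.

For correlated entries, local laws and bulk universality were proved by Che [9], by Ajanki, Erdős and Krüger [3], and by Erdős, Krüger and Schröder [12]. Recent work treats mesoscopic statistics [13] and the location of the spectrum [4]. The results of [9, 3, 12] allow strong correlations between nearby entries and limits other than the semicircle. In return, they need a spatial or neighborhood structure and a quantitative decay of dependence.

A second line of work assumes no spatial structure. Götze, Naumov and Tikhomirov [17] derive the global semicircle law from conditions on the first two moments of each entry given all others. Hochstättler, Kirsch and Warzel [19] derive it from bounds of order $N^{-\ell/2}$ on $\ell$-point correlations. Fleermann, Kirsch and Kriecherbauer [16] reach a local law at this rate for their *ensembles of Curie-Weiss type*. These have entries which are i.i.d. given a mixing variable, with conditional first and second moments within $O(N^{-1/2})$ of $0$ and $1$.

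Our starting point is an observation in [16]: independence enters the local law only through the behavior of one row given the rest of the matrix. We show that the same is true of universality, and we determine the accuracy that is needed. We call the mean squared distance between a row and a standardized martingale difference sequence the *defect* $d_N$ (Definition 1). Wigner matrices with eight moments have defect $0$. Ensembles of Curie-Weiss type have defect $O(1)$. Any ensemble with bounded second moments has defect $O(N)$. Theorem 8 states that GOE statistics hold on average over a bulk interval $I_N$ if

$$d_N=o(1+N|I_N|).$$

Theorem 9 shows that for no choice of $I_N$ can the right-hand side be replaced by $\varepsilon(1+N|I_N|)$.

For a fixed bulk interval the condition is $d_N=o(N)$, so any improvement on the trivial order suffices. By Corollary 10, each of the following assumptions then implies universality.

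- Given all other entries, each entry has bounded eighth moment, and its first two moments tend to $0$ and $1$ in mean square. No rate is required.
- Given the rest of the matrix, a typical row has relative entropy $o(N)$ with respect to a sub-Gaussian Wigner row.
- The entries are $\pm1$, and all $\ell$-point correlations are at most $N^{-\ell/2}$ in modulus, for every $\ell$. Exchangeability is not required.

For comparison with the second item, the results of [20, 11] show that the averaged local statistics of the GOE survive perturbations of *total* entropy $o(N)$. Here each of the $N$ rows may use that budget.

At this level of dependence, errors and exceptional probabilities are only $o(1)$, so we cannot sum them over the entries as in a Green function comparison. We change only one row. We first show that a Gaussian vector can replace one randomly chosen row without changing the microscopic limit. Integration by parts in that row gives an identity which is linear in the corresponding diagonal resolvent entry. In the original matrix, this entry averages to the Stieltjes transform. The identity therefore becomes the hierarchy of loop equations, which characterizes $\mathrm{Sine}_1$ by a theorem of Bourgade and Huang [7]. The argument needs a local law far below the scale $d_N/N$, where it can fail at individual energies. We obtain it at most energies by moving the spectral parameter along a Brownian path.

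The theorem of [7] is our only non-classical input. It has also been applied to random regular graphs [7, 18]. Microscopic limits are described by random Nevanlinna functions in [2], and the effect of adding a Gaussian row in this limit is the bead process of [22]. Section 3 adapts the Schur complement bootstrap of [14, 5]. Lemma 14 is a form of the Brownian proof of Kolmogorov's inequality for conjugate functions, cf. [10].

Section 2 contains the definitions and results, and Sections 3 to 5 the proofs of the three theorems. The Appendix treats the applications.

## 2. Setup and Main Results

### 2.1. Ensembles with almost unpredictable rows

Let $H=H_N=N^{-1/2}X$ be a real symmetric random $N\times N$ matrix. For $k\in[N]=\{1,\dots,N\}$, let $H^{(k)}$ be $H$ without its $k$-th row and column, and let $x^k=(X_{kj})_{j\ne k}\in\mathbb R^{N-1}$. We write $\mathbb E_k$ for the conditional expectation given $H^{(k)}$, and $\langle a_k\rangle=N^{-1}\sum_ka_k$. The GOE is normalized so that the off-diagonal entries of $X$ have variance one.

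**Definition 1.** A random vector $\xi\in\mathbb R^{N-1}$, defined jointly with $H$, is a *martingale row at $k$* with constant $K$ if, for $\mathcal F_j=\sigma(H^{(k)},\xi_1,\dots,\xi_j)$, almost surely

$$\mathbb E[\xi_j\mid\mathcal F_{j-1}]=0,\qquad \mathbb E[\xi_j^2\mid\mathcal F_{j-1}]=1,\qquad \mathbb E[\xi_j^8\mid\mathcal F_0]\le K. \tag{1}$$

The ensemble $(H_N)_N$ has *defect* $d_N$ if there are martingale rows $\xi^k$, with a constant $K$ independent of $k$ and $N$, such that the vectors $\zeta^k=x^k-\xi^k$ satisfy

$$\langle\mathbb E|\zeta^k|^2\rangle\le d_N,\qquad\text{and}\qquad\langle\mathbb EX_{kk}^2\rangle\le K+d_N .$$

**Remark 2.** By the tower property, it suffices to check (1) for a larger filtration. The vectors $\xi^k$ need not fit together to form a symmetric matrix. We realize them on one probability space by making them conditionally independent given $H$.

The following two lemmas bound the defect.

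**Lemma 3.** *Let $b_1,\dots,b_{N-1}$ be adapted to a filtration $(\mathcal F_j)$ for which $H^{(k)}$ is $\mathcal F_0$-measurable. Put $a_j=\mathbb E[b_j\mid\mathcal F_{j-1}]$ and $v_j=\mathbb E[b_j^2\mid\mathcal F_{j-1}]$, and assume $\mathbb E[(b_j-a_j)^8\mid\mathcal F_0]\le K_0$. Then there is a martingale row $\xi$ at $k$, with constant $2^8K_0+1$, such that*

$$\mathbb E|b-\xi|^2\le11\sum_j\mathbb E\big[a_j^2+(v_j-1)^2\big].$$

*Proof.* Let $\sigma_j=(v_j-a_j^2)^{1/2}$. Set $\xi_j=(b_j-a_j)/\sigma_j$ if $\sigma_j\ge1/2$, and let $\xi_j$ be a new independent uniform sign otherwise. Then (1) holds. In both cases the conditional expectation of $(b_j-\xi_j)^2$ is at most $a_j^2+5(\sigma_j-1)^2$. Finally, $(\sigma_j-1)^2\le2a_j^2+2(v_j-1)^2$. ∎

**Example 4.** For an ensemble of Curie-Weiss type [16], apply Lemma 3 to $b=x^k$, with the mixing variable included in $\mathcal F_0$. The moment conditions of [16] give the required eighth moment bound and $\mathbb E[a_j^2+(v_j-1)^2]=O(1/N)$. The defect is therefore $O(1)$.

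We write $\mathrm D(\cdot\|\cdot)$ for relative entropy.

**Lemma 5.** *Let $\kappa>0$. Let $\mu_{kj}=\mu_{jk}$ be probability measures with $\int e^{2\kappa x^2}d\mu_{kj}\le2$, which are centered with unit variance for $k\ne j$. Put*

$$D_k=\mathbb E\,\mathrm D\Big(\mathrm{Law}\big((X_{kj})_{j\in[N]}\mid H^{(k)}\big)\,\Big\|\,\bigotimes_j\mu_{kj}\Big).$$

*Then $(H_N)_N$ has defect $C\langle D_k\rangle$, where $C$ and $K$ depend only on $\kappa$. Moreover, $D_k\le\mathrm D\big(\mathrm{Law}(X)\,\|\bigotimes_{l\le j}\mu_{lj}\big)$.*

*Proof.* The last statement is the chain rule. The entropy inequality gives $\mathbb EX_{kk}^2\le(D_k+\log2)/(2\kappa)$.

Fix $k$ and write $x=x^k$. Let $r$ be the conditional density of $x_j$ given $\mathcal F_{j-1}=\sigma(H^{(k)},x_1,\dots,x_{j-1})$, with respect to its reference measure $\mu$. Put $\delta_j=\int(r\log r-r+1)\,d\mu$. By the chain rule, $\sum_j\mathbb E\delta_j\le D_k$. Let

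$$A=\{y:r(y)>2e^{\kappa y^2}\},\qquad b_j=x_j\mathbf 1\{x_j\notin A\}.$$

The function $r\log r-r+1$ is at least $(\sqrt r-1)^2$, and at least $c\,r\log r$ for $r\ge2$. Hence $\mu(A)\le C\delta_j$ and

$$\mathbb E[(x_j-b_j)^2\mid\mathcal F_{j-1}]\le\kappa^{-1}\int_Ar\log r\,d\mu\le C\delta_j .$$

Also $\mathbb E[b_j^8\mid\mathcal F_{j-1}]\le2\int y^8e^{\kappa y^2}d\mu\le C$. For $l=1,2$, Cauchy–Schwarz gives

$$\Big|\int_{A^c}y^lr\,d\mu-\int y^ld\mu\Big|^2\le2\delta_j\int_{A^c}y^{2l}(\sqrt r+1)^2d\mu+2\mu(A)\int y^{2l}d\mu\le C\delta_j .$$

Now apply Lemma 3 to $b$. ∎

### 2.2. Resolvents, Nevanlinna functions and the sine process

For $z=E+i\eta\in\mathbb C_+$ and $v\in\mathbb R^{N-1}$, let $G=(H-z)^{-1}$, $G^{(k)}=(H^{(k)}-z)^{-1}$ and

$$s=\tfrac1N\operatorname{tr}G,\qquad s_k=\tfrac1N\operatorname{tr}G^{(k)},\qquad Q_k[v]=\tfrac1Nv^TG^{(k)}v .$$

The Schur complement formula yields

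$$G_{kk}=-\frac1{z+s+Z_k},\qquad Z_k:=Q_k[x^k]-H_{kk}-s, \tag{2}$$

$$s-s_k=\frac{\partial_zG_{kk}}{NG_{kk}},\qquad|s-s_k|\le\frac1{N\eta}. \tag{3}$$

Let $\rho(E)=(2\pi)^{-1}\sqrt{(4-E^2)_+}$ be the semicircle density and $m$ its Stieltjes transform. Then $m=-1/(z+m)$ and $|m|\le1$. For the Stieltjes transform $\varphi$ of any positive measure, $\eta\operatorname{Im}\varphi$ increases in $\eta$, $\eta^{-1}\operatorname{Im}\varphi$ decreases in $\eta$, and $|\varphi'|\le\eta^{-1}\operatorname{Im}\varphi$.

A *Nevanlinna function* is a function on $\mathbb C\setminus\mathbb R$ of the form

$$\varphi(w)=b+cw+\int\Big(\frac1{x-w}-\frac x{1+x^2}\Big)\nu(dx),$$

where $b\in\mathbb R$, $c\ge0$, and $\nu$ is a positive measure with $\int(1+x^2)^{-1}d\nu<\infty$. It is *particle-generated* if $\nu$ is a locally finite sum of unit point masses. Put

$$\Delta_w\varphi(u)=\partial_u\frac{\varphi(w)-\varphi(u)}{w-u}=\int\frac{\nu(dx)}{(x-w)(x-u)^2}.$$

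For $w_0\in\mathbb C_+$ and $w,u$ in a compact subset of $\mathbb C\setminus\mathbb R$, the representation gives

$$|\varphi(w)-\varphi(u)|+|\varphi'(w)|+|\Delta_w\varphi(u)|\le C\operatorname{Im}\varphi(w_0),\qquad|\Delta_w\varphi(u)|\le\frac{|\operatorname{Im}\varphi(u)|}{|\operatorname{Im}w||\operatorname{Im}u|}. \tag{4}$$

Here $C$ depends only on $w_0$ and the compact set. We use the topology of locally uniform convergence, in which the sets $\{|\varphi(w_0)|\le A\}$ are compact by (4). Convergence in this topology implies vague convergence of the measures $\nu$ and preserves the property of being particle-generated [7, Lemma 2.1].

We denote by $\mathrm{Sine}_1$ the bulk limit of the GOE, normalized to have intensity $1/\pi$.

**Theorem 6** (Bourgade and Huang [7, Theorem 1.5], case $\beta=1$). *Let $S$ be a random particle-generated Nevanlinna function such that each $S(w)$ has finite moments of all orders. Suppose that for all $p\ge0$ and $w,w_1,\dots,w_p\in\mathbb C\setminus\mathbb R$,*

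$$\mathbb E\Big[\big(S'(w)+S(w)^2+1\big)\prod_{a=1}^pS(w_a)\Big]+2\sum_{a=1}^p\mathbb E\Big[\Delta_wS(w_a)\prod_{b\ne a}S(w_b)\Big]=0. \tag{5}$$

*Then the particles of $S$ form the $\mathrm{Sine}_1$ process.*

### 2.3. Main Results

Fix $\tau\in(0,1)$, and put $\Psi(\eta)=\sqrt{(1+d_N)/(N\eta)}$.

**Theorem 7** (Local law). *Let $(H_N)_N$ have defect $d_N$. There is $C=C(\tau,K)$ such that for each $z=E+i\eta$ with $|E|\le2-\tau$ and $0<\eta\le1$, there is an event $\Omega(z)$ with*

$$\mathbb P(\Omega(z)^c)\le C\Psi(\eta),\qquad\mathbb E\big[\mathbf 1_{\Omega(z)}\langle|G_{kk}(z)-m(z)|\rangle\big]\le C\Psi(\eta).$$

*In particular, $s(z)-m(z)\to0$ in probability if $N\eta/(1+d_N)\to\infty$.*

Let $\lambda_\alpha$ be the eigenvalues of $H$ and $u_\alpha$ corresponding orthonormal eigenvectors. With $y_\alpha=\pi N\rho(E)(\lambda_\alpha-E)$, define

$$\Xi_N(E)=\sum_\alpha\delta_{y_\alpha},\qquad\Theta_N(E,k)=\sum_\alpha Nu_\alpha(k)^2\,\delta_{y_\alpha}.$$

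Let $I_N\subseteq[-2+\tau,2-\tau]$ be closed intervals, possibly single points. Let $\mathsf E$ be uniform on $I_N$ and $\mathsf k$ uniform on $[N]$, independent of each other and of everything else.

**Theorem 8** (Universality). *Let $(H_N)_N$ have defect $d_N$, and assume*

$$\frac{d_N}{1+N|I_N|}\longrightarrow0. \tag{6}$$

*Then, in distribution for the vague topology,*

$$\big(\Xi_N(\mathsf E),\Theta_N(\mathsf E,\mathsf k)\big)\longrightarrow\Big(\sum_{y\in\mathrm{Sine}_1}\delta_y,\ \sum_{y\in\mathrm{Sine}_1}\gamma_y^2\,\delta_y\Big),$$

*where the $\gamma_y$ are independent standard Gaussians, independent of the points.*

Thus $d_N\to0$ gives universality at each fixed bulk energy, and $d_N=o(N)$ gives it on average over each fixed bulk interval.

**Theorem 9** (Sharpness). *For every $\varepsilon>0$ and every sequence $(I_N)$ as above, there is an orthogonally invariant ensemble with defect $\varepsilon(1+N|I_N|)$ for which no subsequence of $\Xi_N(\mathsf E)$ converges to $\mathrm{Sine}_1$. It can be coupled with the GOE so that the two eigenvalue counting functions differ by at most one.*

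**Corollary 10.** *In each of the following cases the conclusion of Theorem 7 holds with the stated $d_N$. So does the conclusion of Theorem 8, for all $(I_N)$ satisfying (6).*

*i) Let $\mathcal G_{kj}$ be generated by all entries other than $X_{kj}=X_{jk}$, and assume $\mathbb E[X_{kj}^8\mid\mathcal G_{kj}]\le K_0$ for all $k,j,N$. Then $d_N=11N\delta_N^2$, where*

$$\delta_N^2=\frac1{N^2}\sum_{k\ne j}\mathbb E\Big[\mathbb E[X_{kj}\mid\mathcal G_{kj}]^2+\big(\mathbb E[X_{kj}^2\mid\mathcal G_{kj}]-1\big)^2\Big].$$

*ii) In the setting of Lemma 5, $d_N=C\langle D_k\rangle$.*

*iii) Let the entries of $X$ be $\pm1$, and let $\beta\in[0,1]$. Assume*

$$|\mathbb E[Y_1\cdots Y_\ell]|\le(\beta/N)^{\ell/2} \tag{7}$$

*for every $\ell\ge1$ and all distinct entries $Y_1,\dots,Y_\ell$ on or above the diagonal. Then $d_N=C(\beta)$ if $\beta<1$, and $d_N=C\log(N+1)$ if $\beta=1$.*

**Remark 11.** Unlike the local law of [16], Theorem 7 is restricted to the bulk and does not assert overwhelming probability.

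Its scale is optimal. In a GOE matrix, replace $d$ rows and columns by those of $E\cdot\mathrm{Id}$. The result has defect $4d$ and satisfies $\operatorname{Im}s(E+i\eta)\ge d/(N\eta)$. The local law therefore fails at $E$ for $\eta\le d/(2N)$.

## 3. Proof of Theorem 7

In this section, constants depend only on $\tau$ and $K$.

**Lemma 12.** *Let $\xi$ be a martingale row at $k$, and let $A$ be a complex symmetric $H^{(k)}$-measurable matrix. Then $\mathbb E_k|\xi^TA\xi-\operatorname{tr}A|^4\le C(\operatorname{tr}AA^*)^2$.*

*Proof.* All norms are conditional on $H^{(k)}$. By the inequalities of Burkholder and Minkowski, martingale differences $Y_j$ satisfy $\|\sum Y_j\|_p^2\le C_p\sum\|Y_j\|_p^2$ for $p\ge2$. Thus $S_j=\sum_{l<j}A_{lj}\xi_l$ satisfies $\|S_j\|_8^2\le C\sum_l|A_{lj}|^2$. Now apply the inequality with $p=4$ to $Y_j=A_{jj}(\xi_j^2-1)+2\xi_jS_j$, using $\|\xi_jS_j\|_4\le\|\xi_j\|_8\|S_j\|_8$. ∎

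With $A=G^{(k)}/N$ we obtain

$$\mathbb E_kQ_k[\xi^k]=s_k,\qquad\mathbb E_k|Q_k[\xi^k]-s_k|^4\le C\Big(\frac{\operatorname{Im}s_k}{N\eta}\Big)^2. \tag{8}$$

The form $\operatorname{Im}Q_k$ is positive semidefinite, and $\operatorname{Im}Q_k[\zeta^k]\le|\zeta^k|^2/(N\eta)$. By Cauchy–Schwarz,

$$|\operatorname{Im}Q_k[x^k]-\operatorname{Im}Q_k[\xi^k]|\le2\sqrt{\operatorname{Im}Q_k[\xi^k]\operatorname{Im}Q_k[\zeta^k]}+\operatorname{Im}Q_k[\zeta^k]. \tag{9}$$

We also have $|G^{(k)}\xi^k|^2=N\eta^{-1}\operatorname{Im}Q_k[\xi^k]$. Hence the right side of (9), with $\operatorname{Im}Q_k[\zeta^k]$ replaced by $|\zeta^k|^2/(N\eta)$, bounds $|Q_k[x^k]-Q_k[\xi^k]|$.

Fix $0<c_0\le\sqrt\tau/2$ such that $\operatorname{Im}m\ge7c_0$ for $|E|\le2-\tau/2$ and $\eta\le1$. Suppose $\Psi(\eta)\le1$ and $\eta\le4/c_0$. By (3), the event $\{\operatorname{Im}s\le2\}$ is contained in the $H^{(k)}$-measurable event $\{\operatorname{Im}s_k\le3\}$. The preceding bounds and $\langle\mathbb EH_{kk}^2\rangle\le(K+d_N)/N$ then give

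$$\mathbb E\big[\mathbf 1\{\operatorname{Im}s\le2\}\langle|Z_k|\rangle\big]\le C\Psi(\eta). \tag{10}$$

Put $f=-1/(z+s)$. Call $z$ *regular* if $|E|\le2-\tau/2$, $\eta\le4/c_0$ and $|s-m|\le c_0$. We have

$$s-f=\frac{(s-m)(s-1/m)}{z+s},\qquad|m-1/m|^2=|z^2-4|\ge\tau,\qquad|z+m|\ge1.$$

So at a regular point,

$$|f|\le2,\qquad c|s-m|\le|s-f|\le C|s-m|,\qquad|G_{kk}-f|\le8|Z_k|\ \text{ if }|Z_k|\le\tfrac14. \tag{11}$$

*Proof of Theorem 7.* We may assume $\Psi(\eta)^2\le c_0$, since otherwise $\Omega(z)=\emptyset$ will do. For $l\ge0$ let $\eta_l=(1+c_0/6)^l\eta$ and $z_l=E+i\eta_l$. Define

$$\Omega_l=\{|s-m|(z_j)\le c_0/2\text{ for all }j\ge l\}.$$

This event is certain once $\eta_l\ge4/c_0$. Consider an $l$ with $\eta_l<4/c_0$. The derivative bound and monotonicity from Section 2.2 give $|\varphi(z_l)-\varphi(z_{l+1})|\le(c_0/6)\operatorname{Im}\varphi(z_{l+1})$ for $\varphi=s,m$. Thus $z_l$ is regular on $\Omega_{l+1}$.

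*Step 1: a bound for exceptional rows.* Call $j$ *bad for $k$* if $\eta_j\le1$, $\operatorname{Im}s_k(z_j)\le3$ and $|Q_k[\xi^k]-s_k|(z_j)>c_0$. By (8), this has probability at most $C(N\eta_j)^{-2}$. Define

$$B_k^0=\sum_{j\text{ bad for }k}N\eta_j,\qquad B_k=|\zeta^k|^2+B_k^0 .$$

The sum is comparable to its largest term. Therefore $\mathbb P(B_k^0>t)\le Ct^{-2}$, and $\mathbb E\langle B_k\rangle\le d_N+C$. We claim that

$$|G_{kk}(z_l)|\le C\Big(1+\frac{B_k}{N\eta_l}\Big)\quad\text{on }\Omega_{l+1}. \tag{12}$$

Let $j\ge l$ be minimal with $N\eta_j>B_k/c_0$. It suffices to show $|G_{kk}(z_l)|\le\eta_j/(c_0\eta_l)$. If $\eta_j>1$, this follows from $|G_{kk}|\le1/\eta_l$. Otherwise, note that $j$ is not bad, because $N\eta_j>B_k^0$. So at $z_j$ we have $\operatorname{Im}Q_k[\xi^k]\ge\operatorname{Im}m-3c_0\ge4c_0$, and

$$\operatorname{Im}Q_k[x^k]\ge\tfrac12\operatorname{Im}Q_k[\xi^k]-\frac{|\zeta^k|^2}{N\eta_j}\ge c_0 .$$

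By monotonicity, $|G_{kk}(z_l)|^{-1}\ge\operatorname{Im}Q_k[x^k](z_l)\ge c_0\eta_l/\eta_j$. This proves (12).

*Step 2: descent.* On $\Omega_{l+1}$, use (11) if $|Z_k|\le1/4$ and (12) otherwise. This gives

$$|G_{kk}-f|\le C\Big(|Z_k|+\frac{B_k}{N\eta_l}\Big)\quad\text{at }z_l.$$

By (11), both $|s-m|$ and $|f-m|$ are at most $C|s-f|\le C\langle|G_{kk}-f|\rangle$. With (10) we conclude

$$\mathbb E\big[\mathbf 1_{\Omega_{l+1}}\langle|G_{kk}-m|(z_l)\rangle\big]\le C\Psi(\eta_l).$$

Markov's inequality gives $\mathbb P(\Omega_{l+1}\setminus\Omega_l)\le C\Psi(\eta_l)$. These bounds sum to at most $C\Psi(\eta)$, so $\Omega(z)=\Omega_1$ has both required properties. ∎

## 4. Proof of Theorem 8

Suppose that the expectation of some bounded continuous functional of $(\Xi_N,\Theta_N)$ stays at distance at least $\varepsilon$ from its claimed limit along a subsequence. We may assume that $N|I_N|$ is either bounded or tends to infinity.

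In the second case, cut $I_N$ into equal pieces. Let their number tend to infinity so slowly that each piece $I$ still satisfies $N|I|\to\infty$ and $d_N=o(N|I|)$. The discrepancy is at least $\varepsilon$ for one of the pieces.

It therefore suffices to prove convergence along a further subsequence when $I_N$ shrinks to a point $E_*$ and one of the following holds:

$$\text{(A)}\ \ d_N\to0,\qquad\qquad\text{(B)}\ \ N|I_N|\to\infty\ \text{ and }\ d_N=o(N|I_N|).$$

Let $m_*=m(E_*+i0)$. We call random variables $Y_{N,R}$ *negligible* if

$$\lim_{R\to\infty}\limsup_{N\to\infty}\mathbb E[1\wedge|Y_{N,R}|]=0.$$

### 4.1. The local law at most energies

**Lemma 13.** *The following are negligible:*

*a) $s(\mathsf E+iR/N)-m_*$ and $Z_{\mathsf k}(\mathsf E+iR/N)$;*

*b) $\big\langle(\operatorname{Im}G_{kk}(\mathsf E+i/N)-R)_+\big\rangle$.*

In case (B), the scale $1/N$ may be far below the range of Theorem 7. To bridge the gap, let $(z_t)$ be a planar Brownian motion started at $z_0\in\mathbb C_+$, independent of everything else. Denote its expectation by $\mathbb E_B$. Let $T_1$ be its hitting time of a line $\operatorname{Im}z=\eta_1$, where $0<\eta_1<\operatorname{Im}z_0$.

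**Lemma 14.** *Let $\varphi$ be holomorphic on $\mathbb C_+$ and bounded on $\{\operatorname{Im}z\ge\eta_1\}$. For every stopping time $T\le T_1$,*

$$\mathbb E_B\Big[1\wedge\sup_{t\le T}|\varphi(z_t)|\Big]\le5\big(|\varphi(z_0)|+\mathbb E_B|\operatorname{Im}\varphi(z_T)|\big)^{1/2}.$$

*Proof.* It suffices to bound the left side by $5\lambda$ whenever $0<\lambda<1$ and the bracket on the right is at most $\lambda^2$. Write $\varphi(z_t)=U_t+iV_t$. Let $T'$ be the minimum of $T$ and the first time at which $|V_t|=\lambda$. By Doob's inequality, $\mathbb P(T'<T)\le\lambda$.

Both $\varphi(z_t)$ and its square are bounded martingales up to time $T$. Hence

$$\mathbb E_B(U_{T'}-U_0)^2=\mathbb E_B(V_{T'}-V_0)^2\le\mathbb E_BV_{T'}^2\le\lambda\,\mathbb E_B|V_T|\le\lambda^3 .$$

By Doob's inequality again, $\sup_{t\le T'}|U_t-U_0|>\lambda$ has probability at most $\lambda$. Outside these two events, $\sup_{t\le T}|\varphi(z_t)|\le3\lambda$. ∎

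*Proof of Lemma 13 in case (A).* Part a) follows from Theorem 7 and (10). For b), fix a large $R_1$. On $\Omega(E+iR_1/N)$, monotonicity and (12) give

$$\operatorname{Im}G_{kk}(E+i/N)\le C(R_1+|\zeta^k|^2+B_k^0).$$

Let $Y_{N,R}$ be the variable in b). For $R\ge2CR_1$, the tail bound on $B_k^0$ gives

$$\mathbb E[1\wedge Y_{N,R}]\le C'(R_1^{-1/2}+d_N+R^{-1}).$$

Let $N$, $R$ and $R_1$ tend to infinity, in this order. ∎

*Proof of Lemma 13 in case (B).* Fix $R\ge2$. Take $\eta_1=R/N$ and $z_0=E_0+i|I_N|$, where $E_0$ is the midpoint of $I_N$. Below, $o(1)$ refers to $N\to\infty$, and constants do not depend on $R$.

For large $N$, the variable $\operatorname{Re}z_{T_1}$ has a Cauchy density which is at least $c/|I_N|$ on $I_N$. It therefore suffices to estimate non-negative quantities at $z_{T_1}$ in place of $\mathsf E+iR/N$. By Brownian scaling, $\sup_{t\le T_1}|z_t-E_*|\to0$ in probability. By Theorem 7, there are $\varepsilon_N\to0$ such that

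$$\Omega=\{|s-m|(z_0)\le\varepsilon_N\}$$

has probability $1-o(1)$.

*Step 1: most $Z_k$ are small along the whole path.* For large $N$, the event $\Omega$ is contained in the $H^{(k)}$-measurable event $\{\operatorname{Im}s_k(z_0)\le3\}$. Each of the harmonic functions $\operatorname{Im}s_k$, $\operatorname{Im}Q_k[\xi^k]$ and $\operatorname{Im}Q_k[\zeta^k]$ has $\mathbb E_B$-mean at $z_{T_1}$ equal to its value at $z_0$. Thus (3), (8), (9) and Cauchy–Schwarz give

$$\mathbb E\big[\mathbf 1_\Omega\langle|\operatorname{Im}Z_k(z_{T_1})|\rangle\big]\le\frac C{\sqrt R}+C\sqrt{\frac{d_N}{N|I_N|}}+\frac{d_N}{N|I_N|}=\frac C{\sqrt R}+o(1).$$

By (10), $\mathbb E[\mathbf 1_\Omega\langle|Z_k(z_0)|\rangle]=o(1)$. Lemma 14 and Jensen's inequality now yield

$$\mathbb E[\mathbf 1_\Omega Y]\le CR^{-1/4}+o(1),\qquad Y:=\Big\langle1\wedge\sup_{t\le T_1}|Z_k(z_t)|\Big\rangle. \tag{13}$$

*Step 2: the path stays regular.* Let $T$ be the minimum of $T_1$ and the first time at which $|s-m|(z_t)\ge c_0$ or $|z_t-E_*|\ge\tau/2$. On $\Omega$, for large $N$, the points $z_0$ and $z_T$ are regular. Put $W=s-f$. Then $W(z_0)=o(1)$ by (11).

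At $z_T$, (11) and $\operatorname{Im}G_{kk}\ge0$ give $\operatorname{Im}f-\operatorname{Im}G_{kk}\le8(1\wedge|Z_k|)$. Averaging over $k$ gives the one-sided bound $\operatorname{Im}W(z_T)\ge-8Y$. Since $\mathbb E_BW(z_T)=W(z_0)$, it follows that

$$\mathbb E_B|\operatorname{Im}W(z_T)|\le16\,\mathbb E_BY+o(1)\quad\text{on }\Omega.$$

Apply Lemma 14 to $W$, and then use (11) and (13). The result is

$$\mathbb E\big[\mathbf 1_\Omega|s-m|(z_T)\big]\le CR^{-1/8}+o(1).$$

On $\Omega\cap\{T<T_1\}$, either $|s-m|(z_T)=c_0$ or $|z_T-E_*|=\tau/2$. So $\mathbb P(T<T_1)\le CR^{-1/8}+o(1)$, and the same bound holds for $\mathbb E[1\wedge|s(z_{T_1})-m_*|]$. Together with (13), this proves a).

*Step 3: exceptional rows carry little mass.* By (2) and the previous steps,

$$\mathbb E\langle1\wedge|G_{kk}(z_{T_1})-m_*|\rangle\le CR^{-1/8}+o(1).$$

This bounds the mean negative part of $\operatorname{Im}G_{kk}(z_{T_1})-\operatorname{Im}m_*$. On $\Omega$ we have

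$$\mathbb E_B\langle\operatorname{Im}G_{kk}(z_{T_1})\rangle=\operatorname{Im}s(z_0)=\operatorname{Im}m_*+o(1),$$

so there the mean positive part obeys the same bound. Write $\psi_k(u)=\operatorname{Im}G_{kk}(u+iR/N)$. Since $\operatorname{Im}m_*\le1$, we get

$$\mathbb E\big[\mathbf 1_\Omega\langle(\psi_k(\mathsf E)-1)_+\rangle\big]\le CR^{-1/8}+o(1). \tag{14}$$

Let $\phi_k(u)=\operatorname{Im}G_{kk}(u+i/N)$. Cut $I_N$ into intervals $J$ of length between $R/(2N)$ and $R/N$. For $u,u'\in J$, comparison of Poisson kernels gives

$$\phi_k(u)\le R\psi_k(u)\le3R\psi_k(u').$$

Moreover $\int_J\phi_k\le C\int_J\psi_k$, because $\psi_k$ is the convolution of $\phi_k$ with the Poisson kernel of width $(R-1)/N$. If $\phi_k>6R$ somewhere in $J$, then $\psi_k>2$ on all of $J$. Hence for every $J$,

$$\int_J(\phi_k-6R)_+\le2C\int_J(\psi_k-1)_+ .$$

Summing over $J$ and using (14) proves b). ∎

### 4.2. Replacing one row

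We pass to the microscopic variable $w$. Let

$$\mathsf s_N(w),\qquad\hat{\mathsf s}_N(w),\qquad g_N(w),\qquad q_N(w),\qquad q_N^0(w)$$

be the values of $s$, $s_{\mathsf k}$, $G_{\mathsf{kk}}$, $Q_{\mathsf k}[x^{\mathsf k}]$ and $Q_{\mathsf k}[\xi^{\mathsf k}]$ at $\mathsf E+w/N$.

Let $\gamma\in\mathbb R^{N-1}$ be an independent standard Gaussian vector. Let $\tilde H$ be obtained from $H$ by replacing $x^{\mathsf k}$ with $\gamma$ and $H_{\mathsf{kk}}$ with $0$. Denote the corresponding functions by $\tilde{\mathsf s}_N$, $\tilde g_N$ and $\tilde q_N$.

Since $d_N=o(N)$, we have $H_{\mathsf{kk}}\to0$ in probability. By Lemma 13 a), (2), (3) and (8), each of the Nevanlinna functions $\varphi_N$ just defined has the property that

$$\varphi_N(iR)-m_*\ \text{ is negligible.} \tag{15}$$

In particular they are tight, and every limit $\varphi$ satisfies $\varphi(iR)\to m_*$ in probability as $R\to\infty$.

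Pass to a subsequence on which $\hat{\mathsf s}_N$ converges in distribution to a function $\hat{\mathsf s}$, with particles $\hat x_\alpha$. With independent standard Gaussians $\gamma_\alpha$, set

$$q(w)=\hat{\mathsf s}(w)+\sum_\alpha\frac{\gamma_\alpha^2-1}{\hat x_\alpha-w},\qquad g=-\frac1{E_*+q},\qquad\mathsf s=\hat{\mathsf s}+\frac{g'}g. \tag{16}$$

The series converges in conditional $L^2$, because $\sum(1+\hat x_\alpha^2)^{-1}<\infty$.

**Lemma 15.** *Both $(\mathsf s_N,g_N)$ and $(\tilde{\mathsf s}_N,\tilde g_N)$ converge in distribution to $(\mathsf s,g)$.*

*Proof.* We show that $(\hat{\mathsf s}_N,q_N)$ and $(\hat{\mathsf s}_N,\tilde q_N)$ both converge to $(\hat{\mathsf s},q)$. Then (15) implies $\operatorname{Im}q>0$ on $\mathbb C_+$ almost surely, and the lemma follows from (2) and (3). By tightness it suffices to consider finitely many points $w$.

Let $v_\alpha$ be orthonormal eigenvectors of $H^{(\mathsf k)}$, chosen as functions of that matrix, with eigenvalues $\mathsf E+t_\alpha/N$. Then

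$$Q_{\mathsf k}[v](\mathsf E+w/N)=\sum_\alpha\frac{(v\cdot v_\alpha)^2}{t_\alpha-w}.$$

*Step 1: removing $\zeta$.* Let $r_N=\sum_\alpha(\zeta^{\mathsf k}\cdot v_\alpha)^2/(1+t_\alpha^2)$. Averaging over $\mathsf E$ first, we find

$$\mathbb Er_N\le\frac{Cd_N}{1+N|I_N|}\to0.$$

The kernel $(t-w)^{-1}-(t-iR)^{-1}$ is bounded by $C_{w,R}/(1+t^2)$. By Cauchy–Schwarz,

$$\big|(q_N-q_N^0)(w)-(q_N-q_N^0)(iR)\big|\le C_{w,R}\Big(2\sqrt{r_N\operatorname{Im}q_N^0(i)}+r_N\Big).$$

For fixed $R$ this tends to zero in probability. By (15), $(q_N-q_N^0)(iR)$ is negligible. Hence $q_N(w)-q_N^0(w)\to0$ in probability.

*Step 2: delocalization.* We claim that for each $L$,

$$\max\{\|v_\alpha\|_\infty:|t_\alpha|\le L\}\to0\quad\text{in probability.} \tag{17}$$

Let $M_N=N^{-1}\max_j\operatorname{Im}G_{jj}(\mathsf E+i/N)$. This is at most $R/N$ plus the variable in Lemma 13 b), so $M_N\to0$ in probability.

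Take $v=v_\alpha$ with $|t_\alpha|\le L\le R$, and extend it by $v(\mathsf k)=0$. Put $y=x^{\mathsf k}\cdot v_\alpha$ and $z=\mathsf E+iR/N$. Then

$$(H-z)v=N^{-1/2}y\,e_{\mathsf k}+N^{-1}(t_\alpha-iR)\,v .$$

Apply $G(z)$, and use $|G(z)e_j|^2=NR^{-1}\operatorname{Im}G_{jj}(z)$ together with $\operatorname{Im}G_{jj}(z)\le RNM_N$. This gives

$$|v(j)|\le|y|\sqrt{\operatorname{Im}g_N(iR)/R}+2R\sqrt{M_N}\quad\text{for all }j.$$

Here $y^2\le(1+L^2)\operatorname{Im}q_N(i)$, which is tight. Letting $N\to\infty$ and then $R\to\infty$, and using (15), proves (17).

*Step 3: the central limit theorem.* Condition on $\mathsf k$, $\mathsf E$ and $H^{(\mathsf k)}$, and write

$$q_N^0(w)-\hat{\mathsf s}_N(w)=\sum_\alpha\frac{(\xi^{\mathsf k}\cdot v_\alpha)^2-1}{t_\alpha-w}.$$

For $L\ge2|w|$, Lemma 12 bounds the conditional second moment of the part with $|t_\alpha|>L$ by

$$C\sum_{|t_\alpha|>L}t_\alpha^{-2}\le CL^{-1}\operatorname{Im}\hat{\mathsf s}_N(iL).$$

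By (15), this part vanishes in probability as $N\to\infty$ and then $L\to\infty$. For fixed $L$, the number of remaining terms is tight.

For a real vector $a$, the conditions (1) imply Lindeberg's bound

$$\big|\mathbb E_ke^{ia\cdot\xi^k}-e^{-|a|^2/2}\big|\le C\sum_j|a_j|^3\le C|a|^2\|a\|_\infty .$$

To see this, telescope $\mathbb E_k\exp(i\sum_{l\le j}a_l\xi_l^k-\frac12\sum_{l>j}a_l^2)$ in $j$ and expand to second order. Apply the bound to linear combinations of the $v_\alpha$ with $|t_\alpha|\le L$. By (17), the corresponding variables $\xi^{\mathsf k}\cdot v_\alpha$ are, conditionally, asymptotically independent standard Gaussians.

Taking $L\to\infty$ through values for which $\pm L$ are almost surely not particles of $\hat{\mathsf s}$, we obtain $(\hat{\mathsf s}_N,q_N^0)\to(\hat{\mathsf s},q)$. The same argument applies with $\gamma$ in place of $\xi^{\mathsf k}$. ∎

### 4.3. The loop equations

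The pair $(\mathsf s,g)$ inherits one property from $H$ and another from $\tilde H$. The first is a remnant of the identity $\langle G_{kk}\rangle=s$.

**Lemma 16.** *Let $\Lambda\varphi$ be one of $\varphi(w)-\varphi(u)$, $\varphi'(w)$ or $\Delta_w\varphi(u)$, where $w,u\in\mathbb C\setminus\mathbb R$. Let $\Phi$ be a bounded continuous functional with $\Phi(\varphi)=0$ whenever $|\varphi(i)|$ exceeds some constant. Then $\Phi(\mathsf s)\Lambda g$ is integrable, and*

$$\mathbb E[\Phi(\mathsf s)\Lambda g]=\mathbb E[\Phi(\mathsf s)\Lambda\mathsf s].$$

*Proof.* By (4), $|\Lambda\varphi|\le C_1\operatorname{Im}\varphi(i)$. Averaging over $\mathsf k$ shows that

$$\mathbb E[|\Phi(\mathsf s_N)|\operatorname{Im}g_N(i)]=\mathbb E[|\Phi(\mathsf s_N)|\operatorname{Im}\mathsf s_N(i)]$$

is bounded. Integrability follows by Fatou's lemma.

Let $\pi_R$ be the radial projection of $\mathbb C$ onto the disc of radius $C_1R$. The average of $\pi_R(\Lambda g_N)$ over $\mathsf k$ differs from $\Lambda\mathsf s_N$ by at most

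$$C_1\big\langle(\operatorname{Im}G_{kk}(\mathsf E+i/N)-R)_+\big\rangle.$$

This is negligible by Lemma 13 b), and it is uniformly bounded where $\Phi(\mathsf s_N)\neq0$. Multiply by $\Phi(\mathsf s_N)$, take expectations, and let $N\to\infty$ and then $R\to\infty$. ∎

The second property comes from Gaussian integration by parts. A *test function* is a functional $F(\varphi)=F_0(\varphi(w_1),\dots,\varphi(w_p))$ with $p\ge1$, $w_a\in\mathbb C_+$ and $F_0\in C_c^\infty(\mathbb C^p)$. Using Wirtinger derivatives, write

$$DF[h]=\sum_a\big(\partial_aF_0\cdot h(w_a)+\bar\partial_aF_0\cdot h(\bar w_a)\big).$$

**Lemma 17.** *For every test function $F$, evaluated at $\mathsf s$, and every $w\in\mathbb C\setminus\mathbb R$,*

$$\mathbb E\Big[\big(1+E_*\mathsf s(w)+\mathsf s(w)^2+\mathsf s'(w)\big)F+2DF[\Delta_w\mathsf s]\Big]=0. \tag{18}$$

*Proof. Step 1: integration by parts.* Condition on $\mathsf k=k$, $\mathsf E$ and $H^{(k)}$. Let $\tilde G$ be the resolvent of $\tilde H$, and put $z=\mathsf E+w/N$ and $z'=\mathsf E+u/N$. We start from

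$$1+z\tilde G_{kk}=\sum_{j\ne k}\tilde H_{kj}\tilde G_{jk}.$$

The derivative with respect to $\tilde H_{kj}=\tilde H_{jk}$ maps $\tilde G_{jk}$ to $-\tilde G_{jj}\tilde G_{kk}-\tilde G_{jk}^2$. It maps $\tilde{\mathsf s}_N(u)$ to $-2N^{-1}(\tilde G(z')^2)_{kj}$. Furthermore,

$$(\tilde G(z)^2)_{kk}=N\tilde g_N'(w),\qquad(\tilde G(z)\tilde G(z')^2)_{kk}=N^2\Delta_w\tilde g_N(u).$$

The entries $\tilde H_{kj}$ are independent Gaussians of variance $1/N$. Integration by parts gives, with $F$ evaluated at $\tilde{\mathsf s}_N$,

$$\mathbb E\Big[\big(1+(z+\tilde{\mathsf s}_N(w))\tilde g_N(w)+\tilde g_N'(w)\big)F+2DF[\Delta_w\tilde g_N]\Big]=\frac2N\,\mathbb E\Big[\tilde g_N(w)^2F+\tilde g_N(w)DF[\tilde g_N']\Big]. \tag{19}$$

The right side accounts for the omitted terms $j=k$.

*Step 2: passing to the limit.* Let $\chi:\mathbb C\to[0,1]$ be smooth, equal to $1$ near $m_*$, and supported in the disc of radius $\frac12\operatorname{Im}m_*$ about $m_*$. We claim that there are $R_0$ and $C$ such that

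$$\mathbb E\big[|\tilde g_N(iR)|^2\,\mathbf 1\{\tilde{\mathsf s}_N(iR)\in\operatorname{supp}\chi\}\big]\le C\quad\text{for all }R\ge R_0\text{ and all }N. \tag{20}$$

By (3), for large $R_0$ the event implies $\operatorname{Im}\hat{\mathsf s}_N(iR)\ge c$. This last event does not depend on $\gamma$. On it,

$$|\tilde g_N(iR)|^{-1}\ge V:=\sum_\alpha a_\alpha(\gamma\cdot v_\alpha)^2,\qquad a_\alpha=\frac R{t_\alpha^2+R^2}\le\frac1R,\qquad\sum_\alpha a_\alpha\ge c .$$

By concavity of the logarithm,

$$\mathbb E_\gamma e^{-tV}=\prod_\alpha(1+2ta_\alpha)^{-1/2}\le(1+2t/R_0)^{-cR_0/2}.$$

Since $V^{-2}=\int_0^\infty te^{-tV}dt$, the bound (20) follows once $cR_0>4$.

Apply (19) to $F_R(\varphi)=F(\varphi)\chi(\varphi(iR))$, with $R\ge R_0$ fixed. By (4) and (20), the integrand on the left is bounded in $L^2$, and the right side is $O(1/N)$. Lemma 15 gives

$$\mathbb E\Big[\big(1+(E_*+\mathsf s(w))g(w)+g'(w)\big)F_R+2DF_R[\Delta_wg]\Big]=0. \tag{21}$$

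*Step 3: replacing $g$ by $\mathsf s$.* Lemma 16 allows this in the terms containing $g'$ and $\Delta_wg$. For the remaining term, put $\Phi=(E_*+\mathsf s(w))F_R$ and $\chi_r=\chi(\mathsf s(ir))$. By (20) and Fatou's lemma, $\mathbb E[\chi_r|g(ir)|^2]\le C$ for $r\ge R_0$. In particular, $\Phi\,g(w)$ is integrable. Lemma 16 gives

$$\mathbb E\big[\Phi\chi_r\,(g(w)-\mathsf s(w))\big]=\mathbb E\big[\Phi\chi_r\,(g(ir)-\mathsf s(ir))\big].$$

Let $r\to\infty$. The integrand on the right is bounded in $L^2$ and tends to zero in probability by (15). On the left, $\chi_r\to1$ in probability. Hence $\mathbb E[\Phi\,g(w)]=\mathbb E[\Phi\,\mathsf s(w)]$, and (21) becomes (18) for $F_R$.

Finally, let $R\to\infty$. The term in which $\chi$ is differentiated is $O(1/R)$, by the second bound in (4). The other terms converge by bounded convergence, because $F_0$ has compact support. ∎

### 4.4. Conclusion

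*Eigenvalues.* Let $a=\pi\rho(E_*)$, so that $a^2=1-E_*^2/4$. Define

$$S(w)=a^{-1}\big(\mathsf s(w/a)+E_*/2\big).$$

This function is particle-generated, and its particles are the limit of $\Xi_N(\mathsf E)$. Equation (18) becomes

$$\mathbb E\big[(S'(w)+S(w)^2+1)F+2DF[\Delta_wS]\big]=0 \tag{22}$$

for all test functions $F$, now evaluated at $S$.

We check that $S(w)$ has all moments. Fix $w\in\mathbb C_+$ and put $V=(1+|S(w)|^2)^{1/2}$. Let $h=h_0(|S(w)|^2/M)$, where $h_0$ is a smooth compactly supported function with values in $[0,1]$ that equals $1$ on $[0,1]$. For an integer $p\ge0$, take

$$F=h\,\overline{S(w)}^2V^{2p-2}$$

in (22). By (4), the quantities $S'(w)$, $\Delta_wS(w)$ and $\Delta_wS(\bar w)$ are all $O(|S(w)|)$. Therefore, uniformly in $M$,

$$\mathbb E[hV^{2p+2}]\le C\,\mathbb E[hV^{2p+1}]+C\,\mathbb EV^{2p}\le\tfrac12\mathbb E[hV^{2p+2}]+C'\,\mathbb EV^{2p}.$$

Letting $M\to\infty$ and inducting on $p$ shows that all moments are finite.

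We may now insert cut-off monomials into (22) and remove the cutoff by dominated convergence. This gives (5). By Theorem 6, the particles of $S$ form $\mathrm{Sine}_1$. This proves the convergence of $\Xi_N(\mathsf E)$ for every ensemble satisfying (6).

*Eigenvectors.* The ensemble $\sqrt{N/(N-1)}\,H^{(\mathsf k)}$ also has defect $d_N$, because deleting a coordinate from a martingale row preserves (1). Apply the eigenvalue statement to it, with the intervals $\sqrt{N/(N-1)}\,I_N$. It shows that the points $a\hat x_\alpha$ form $\mathrm{Sine}_1$.

By (15), $\hat{\mathsf s}$ has no linear term, and

$$\hat{\mathsf s}(w)=m_*+\lim_{R\to\infty}\sum_\alpha\Big(\frac1{\hat x_\alpha-w}-\frac1{\hat x_\alpha-iR}\Big)\quad\text{in probability.}$$

So by (16), the law of $(\mathsf s,g)$ depends only on $E_*$. Up to the dilation by $\pi\rho(\mathsf E)$, the measures of $\mathsf s_N$ and $g_N$ are $\Xi_N(\mathsf E)$ and $\Theta_N(\mathsf E,\mathsf k)$. Their joint limit is therefore the same as for the GOE, which has defect $0$. For the GOE, the vector $(u_\alpha(k))_\alpha$ can be taken uniform on the unit sphere and independent of the eigenvalues. This gives the stated limit. ∎

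## 5. Proof of Theorem 9

Choose $L$ such that $\mathrm{Sine}_1$ has at least three points in $(-L,L)$ with probability greater than $1/2$. Let $J$ be $I_N$ enlarged by $L/(\pi N\rho(2-\tau))$ on each side. The ordered GOE eigenvalues have density

$$p(\lambda)\propto\prod_{\alpha<\alpha'}(\lambda_{\alpha'}-\lambda_\alpha)\,e^{-N\sum_\alpha\lambda_\alpha^2/4}.$$

Fix a small $\theta>0$. Mark each pair $(\lambda_{2b-1},\lambda_{2b})$ independently with probability $\theta$. Contract each marked pair whose midpoint lies in $J$ about that midpoint, by the factor $\theta$. Let $H$ have the resulting eigenvalues $\lambda'$ and independent Haar eigenvectors. The counting function changes by at most one.

*The defect.* Fix the marks, and let $M$ be the number of contracted pairs. The map $\lambda\mapsto\lambda'$ preserves order and midpoints. It is injective, with Jacobian $\theta^M$.

Contract the pairs one at a time. For a pair $c\pm t$ and any other eigenvalue $y$, the factor $(y-c)^2-t^2$ of the density increases as $t$ decreases. So does the Gaussian weight. Only the factor $2t$ decreases, so $p(\lambda')\ge\theta^Mp(\lambda)$. The new density at $\lambda'$ is thus at most $\theta^{-2M}p(\lambda')$.

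At most one pair with midpoint in $J$ has no eigenvalue in $J$, and the mean eigenvalue density of the GOE is $O(N)$ [21]. By convexity in the marks, the relative entropy of $H$ with respect to the GOE is at most

$$2\log(1/\theta)\,\mathbb EM\le C\theta\log(1/\theta)\,(1+N|I_N|).$$

By Lemma 5, the ensemble has defect $\varepsilon(1+N|I_N|)$ if $\theta$ is small.

*Failure of universality.* Let $\mathcal C$ be the set of configurations with two points in $[-L,L]$, counted with multiplicity, at distance at most $2L\theta$. This set is vaguely closed.

Any three consecutive eigenvalues contain one of our pairs. Theorem 8 for the GOE therefore gives

$$\liminf_{N\to\infty}\mathbb P(\Xi_N(\mathsf E)\in\mathcal C)\ge\theta/2.$$

The two-point function of $\mathrm{Sine}_1$ is $O(|x-y|)$ [21], so $\mathbb P(\mathrm{Sine}_1\in\mathcal C)\le CL^3\theta^2$. For small $\theta$, the portmanteau theorem excludes convergence along any subsequence. ∎

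## Appendix A. Implications of Theorems 7 and 8

*Proof of Corollary 10.* For i), apply Lemma 3 to $b=x^k$, with the filtration generated by $H^{(k)}$ and the successive entries of the row. The $\sigma$-algebra preceding the entry $X_{kj}$ is contained in $\mathcal G_{kj}$. The claim follows from Jensen's inequality. Part ii) is Lemma 5.

For iii), let $\epsilon_1,\dots,\epsilon_N$ be independent uniform signs, and put $X'_{kj}=\epsilon_kX_{kj}\epsilon_j$. This changes neither the eigenvalues, nor $G_{kk}$, nor $u_\alpha(k)^2$. So it suffices to bound the defect of $X'$.

Call a set $A$ of positions on or above the diagonal *even* if each index occurs in an even number of its off-diagonal positions. The correlation of $X'$ over $A$ equals that of $X$ if $A$ is even, and vanishes otherwise. Let $r$ be the density of $X'$ with respect to the uniform measure $\mu$. By Parseval's identity and (7),

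$$\int r^2d\mu\le\sum_{A\text{ even}}\Big(\frac\beta N\Big)^{|A|}=\Big(1+\frac\beta N\Big)^N\mathbb E\prod_{k<j}\Big(1+\frac\beta N\epsilon_k\epsilon_j\Big)\le e^\beta\,\mathbb E\exp\Big(\frac\beta{2N}\Big(\sum_k\epsilon_k\Big)^2\Big).$$

The last expectation is the normalized Curie-Weiss partition function. This second moment computation is familiar from the Sherrington–Kirkpatrick model [1].

For $\beta<1$ and a standard Gaussian $\gamma$, the expectation equals

$$\mathbb E\cosh(\gamma\sqrt{\beta/N})^N\le(1-\beta)^{-1/2}.$$

For $\beta=1$ it is at most $N+1$, since $\mathbb P(\sum_k\epsilon_k=t)\le e^{-t^2/(2N)}$. By Jensen's inequality, $\mathrm D(\mathrm{Law}(X')\|\mu)\le\log\int r^2d\mu$. Lemma 5 completes the proof. ∎

**Example 18.** Let $U_N$ be any real function on symmetric $\pm1$ matrices, and let $X$ have law proportional to $e^{U_N}$. Let $\partial_{kj}U_N$ be half the change of $U_N$ when the spin $X_{kj}$ is switched from $-1$ to $1$. Then $\mathbb E[X_{kj}\mid\mathcal G_{kj}]=\tanh\partial_{kj}U_N$. Suppose that

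$$N^{-2}\sum_{k\ne j}\mathbb E(\partial_{kj}U_N)^2\le\delta_N^2,\qquad\delta_N\to0.$$

By Corollary 10 i), the bulk local law holds in probability for $\eta\gg\delta_N^2+1/N$. The conclusion of Theorem 8 holds whenever $|I_N|+1/N\gg\delta_N^2$. No assumption is made on the range, order or symmetry of the interaction.
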